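# The Price of Linkage-Based Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Linkage-based algorithms build a dendrogram by greedy merges, scoring each pair of clusters from the data inside that pair. They are known to behave differently from divisive algorithms. We determine how much this difference costs. We prove that every linkage function has worst-case approximation ratio $n^{1-o(1)}$ for Dasgupta's cost, even on unweighted graphs. The exponent is optimal, since an arbitrary dendrogram has ratio at most $n/2$. In contrast, a divisive algorithm achieves a constant ratio. We also prove that no linkage function guarantees more than one third of the optimal Moseley–Wang revenue, so average-linkage is optimal within its class for that objective. For continuous, strictly monotone linkage functions, both results hold on inputs where no ties occur.

## 1. Introduction

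Hierarchical clustering is usually performed bottom-up. The user selects a linkage function, and the algorithm keeps merging the two clusters that this function scores best. When the outcome is poor, a common remedy is to change the function, and new linkage functions continue to be designed or learned from data. It is therefore important to know which weaknesses belong to a particular function and which belong to the whole paradigm.

Ackerman and Ben-David (2016) studied hierarchical linkage-based algorithms as a class. They identified locality as a distinguishing feature of the class, and used it to show that natural divisive algorithms cannot be simulated by any linkage function. Their separation concerns exact agreement of outputs, and four points suffice to witness it. It leaves open whether a user loses anything by staying within the class. A well-chosen linkage function might produce dendrograms that differ from the divisive ones and are just as good.

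In this paper, we show that the worst-case loss is nearly as large as it could be. We measure quality by the cost function of Dasgupta (2016). For every linkage function, we construct a graph on at most $n$ points on which the algorithm can exceed the optimal cost by a factor of $n^{1-o(1)}$. The function may inspect all similarities inside the two clusters, as well as the dendrograms already built on them. It may be chosen with knowledge of $n$, and it need not be monotone or computable.

The failure also has a description that mentions no objective function. The points of our graph can be ordered so that only $n^{o(1)}$ edges leave any initial segment. Yet the algorithm forms a cluster that has $n^{1-o(1)}$ edges leaving it.

The same method gives the exact limit of the class for the revenue objective of Moseley and Wang (2017). The best possible guarantee is $1/3$, which average-linkage and a random dendrogram already attain.

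## 2. Previous Work

Treating all linkage functions at once goes back to Ackerman et al. (2010) in the partitional setting and Ackerman and Ben-David (2016) in the hierarchical setting. We use a relaxation of their definition. Our proofs do not depend on their characterization theorems.

Dasgupta (2016) introduced his cost function together with a divisive algorithm based on sparsest cuts. Charikar and Chatziafratis (2017) and Cohen-Addad et al. (2019) showed that this algorithm loses only a constant factor beyond the error of its cuts.

Closest to our work are lower bounds for individual linkage functions. Cohen-Addad et al. (2019) prove ratios of $\Omega(n/\log n)$ for single-linkage and complete-linkage, and $\Omega(n^{1/3})$ for average-linkage. Our theorem raises the last exponent to $1$ and applies to every other linkage function as well. For revenue, Moseley and Wang (2017) prove that average-linkage achieves $1/3$. Charikar et al. (2019) show that this is tight for average-linkage, by steering it into a position where its clusters form a uniform clique. We borrow that idea in Section 6. Algorithms outside the class achieve $0.585$ (Alon et al., 2020).

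There is also a continuing search for better linkage functions, both by design (Gowda et al., 2026) and by learning (Balcan et al., 2017; Nerem et al., 2026). Our results limit the worst-case performance of any such function whose scores depend only on the two clusters.

Our construction consults the algorithm's preferences while the input is still undetermined. This style of argument comes from the theory of priority algorithms (Borodin et al., 2003).

## 3. Definitions

A *data set* $(X,w)$ is a finite set of points with a symmetric, non-negative similarity $w(x,y)$ for each pair of distinct points. We write $w(X)$ for the total similarity, and identify data sets having similarities in $\{0,1\}$ with graphs. Logarithms are to base 2.

A *dendrogram* $T$ is a rooted binary tree with leaf set $X$. The leaves below a vertex form a *cluster* of $T$, and $T(x,y)$ denotes the smallest cluster containing $x$ and $y$.

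**Definition 1 (Cost and revenue)** *The cost and revenue of a dendrogram $T$ are*
$$\mathrm{cost}(T)=\sum_{\{x,y\}}w(x,y)\,|T(x,y)|,\qquad \mathrm{rev}(T)=|X|\,w(X)-\mathrm{cost}(T).$$
*The minimum cost is denoted by* $\mathrm{opt}$.

Every cost lies between $2w(X)$ and $|X|w(X)$. Hence every dendrogram has cost at most $(|X|/2)\,\mathrm{opt}$.

**Definition 2 (Layout)** *A* layout *of a multigraph is a linear order of its vertices. Its* width *is the largest number of edges leaving a prefix. The* cutwidth *of the multigraph is the smallest width of a layout.*

Passing to a subgraph does not increase width. In a layout of width $b$, all degrees are at most $2b$. Two sets of vertices are *separated* if one lies entirely before the other. A *link* between two intervals of layouts is an order-preserving matching between a subset of one and a subset of the other.

## 4. Linkage-Based Algorithms and Their Runs

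In this section, we define the class of algorithms and the notions that we use to control them.

### 4.1 Linkage Functions

**Definition 3 (Linkage function)** *A* linkage function *assigns a real value $\ell(A,B)$ to every unordered pair of disjoint clusters, each equipped with a dendrogram. The value depends only on the two dendrograms and the similarities within $A\cup B$, up to renaming of points.*

*A* run *of $\ell$ starts from singletons and repeatedly merges two current clusters of maximum value, until one cluster remains.*

The linkage functions of Ackerman and Ben-David (2016) take distances and are minimized. They fit Definition 3 after negation, with distances given by a fixed continuous, strictly decreasing function of similarity. For example, $d=1/(1+w)$ turns every graph into a metric space.

A data set may admit several runs, and a worst-case guarantee must hold for all of them. For the following functions, we will be able to avoid ties altogether.

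**Definition 4 (Regularity)** *A linkage function is* regular *if it is continuous in the similarities, and $\ell(A,B)$ strictly increases when a positive constant is added to all similarities between $A$ and $B$.*

Single, complete, average, centroid and Ward linkage are all regular.

### 4.2 Stability

Fix a linkage function $\ell$. A *type* is a graph together with a dendrogram on it, and $|A|$ is the number of points of a type $A$. A *pattern* from $A$ to $B$ is a set of edges between a copy of $A$, placed on the left, and a copy of $B$, placed on the right. We write $\ell(A,B;P)$ for the value of the pair when it is joined by $P$.

All families of patterns in this paper are non-empty and closed under taking subsets. We specify them by listing generators.

**Definition 5 (Stability)** *Let $\mathcal P$ be a family of patterns from $Z$ to $Z$. Consider the graphs that consist of any number of copies $Z_1,\dots,Z_N$ of $Z$, with some pattern of $\mathcal P$ from $Z_i$ to $Z_j$ for each $i<j$. The pair $(Z,\mathcal P)$ is* stable *if on every such graph some run reaches the clustering $\{Z_1,\dots,Z_N\}$, with the prescribed dendrogram on each copy.*

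A single point is stable for any family. Stability is preserved when $\mathcal P$ shrinks.

### 4.3 Assemblies

Let $(Z,\mathcal P)$ be stable. We call copies of $Z$ *units*, and put $\pi=\max_{P\in\mathcal P}\ell(Z,Z;P)$.

**Definition 6 (Assembly)** *An* assembly *is a type $Y$ made of a sequence of units, any two of which are joined from left to right by a pattern of $\mathcal P$. Its dendrogram extends those of the units by repeatedly merging neighbouring groups of consecutive units. The units and the groups so formed, including $Y$, are its* parts.

*Each part $V$ carries a family $F(V)$ of patterns from $V$ to $Z$, called its* offers. *All units carry the same family $F(Z)\subseteq\mathcal P$, and every offer of a part restricts to an offer of each part inside it.*

Offers are the ways in which a further unit is still allowed to be attached. Let $\varphi(V)=\max_{P\in F(V)}\ell(V,Z;P)$, and note that $\varphi(Z)\le\pi$.

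We write $Y+W$ for an assembly whose last merge has left part $Y$ and right part $W$, and say that $W$ is *absorbed*. The *schedule* of $Y+W$ consists of the schedule of $Y$, then that of $W$, and then the last merge. A unit has the empty schedule.

For an assembly $Y$ with $K$ units, let $p_t$ be the value of the $t$-th scheduled merge, and let $\mathcal C_t$ be the clustering of $Y$ just before it. Put $\mathcal C_K=\{Y\}$.

**Definition 7 (Legality)** *An assembly with $K$ units is* legal *if for all $t<K$ and all distinct $V,V'\in\mathcal C_t$,*
$$p_t\ge\max\{\pi,\ \varphi(V),\ \ell(V,V')\}.$$

Legality does not involve the offers of the whole assembly, and it is preserved when the offers of the parts shrink.

## 5. Main Result

Throughout this section, $n$ exceeds a sufficiently large absolute constant, and
$$y=(\log n)^{2/3}(\log\log n)^{1/3}.$$
Thus $2^{O(y)}=n^{o(1)}$. All implied constants are absolute.

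**Theorem 8** *There is a constant $c$ such that the following hold for every linkage function $\ell$.*

1. *There is a graph with at most $n$ points and cutwidth at most $2^{cy}$ on which some run of $\ell$ forms a cluster of at least $n/4$ points with at least $n2^{-cy}$ edges leaving it. Every dendrogram containing this cluster has cost at least $n2^{-cy}\cdot\mathrm{opt}$.*
2. *If $\ell$ is regular, then there is a data set with at most $n$ points on which $\ell$ has exactly one run, and its output has cost at least $n2^{-cy}\cdot\mathrm{opt}>0$.*

We build larger and larger clusters while keeping two properties. The cutwidth stays small, and the number of edges by which two copies of a cluster may be joined stays nearly proportional to its size. Sections 5.1 and 5.2 provide the tools, Sections 5.3–5.5 give the construction, and Section 5.6 removes ties.

### 5.1 Every Legal Assembly Grows or Is Stable

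**Lemma 9** *Let $Y$ be legal. Add units on its right, joined to $Y$ by offers and to each other by patterns of $\mathcal P$. Then some run on the resulting graph forms $Y$.*

**Proof** By stability, some run reaches the clustering into units. Continue with the schedule of $Y$. At step $t$, two new units have value at most $\pi$, and a new unit and a cluster $V\in\mathcal C_t$ have value at most $\varphi(V)$. By legality, the scheduled merge has maximum value. ■

A *proposal* for $Y$ is a family $\mathcal Q$ of patterns from $Y$ to $Y$ such that the restriction of each pattern to each unit of the right copy belongs to $F(Y)$.

**Lemma 10** *Let $\mathcal Q$ be a proposal for a legal assembly $Y$. If $Y$ is a single unit, assume that $F(Y)=\mathcal P$. Then one of the following holds.*

1. *$Y$ has at least two units and $(Y,\mathcal Q)$ is stable.*
2. *There is a legal assembly $Y+W$ in which $W$ is a unit, joined to $Y$ by an offer.*
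3. *There is a legal assembly $Y+W$ in which $W$ is a part of a second copy of $Y$, joined to $Y$ by the restriction of a pattern of $\mathcal Q$.*

*In the last two cases, the parts of $Y$ and $W$ keep their offers, and $F(Y+W)$ may be any family permitted by Definition 6.*

**Proof** Let $Y$ have $K$ units. Suppose first that $\varphi(Y)\ge\pi$, as is the case when $K=1$. Attach a unit by an offer of value $\varphi(Y)$. The steps of $Y$ remain legal by the comparisons in Lemma 9. The last step has value $\varphi(Y)\ge\pi\ge\varphi(Z)$. This gives outcome 2.

Now suppose that $\varphi(Y)<\pi$, and define $p_K=\pi$. Then
$$p_t\ge\max\{\pi,\ \varphi(Y),\ \varphi(V)\}\qquad\text{for all }t\le K\text{ and }V\in\mathcal C_t.\tag{1}$$
For $Q\in\mathcal Q$, let $Q|_W$ be the restriction of $Q$ to a part $W$ of the right copy.

Case 1: there are $t\le K$, $W\in\mathcal C_t$ and $Q\in\mathcal Q$ with $\ell(Y,W;Q|_W)>p_t$. Choose $t$ minimal, and form $Y+W$ using $Q|_W$. While $Y$ is being built, the units of $W$ are unmerged and are attached by offers, so these steps are legal as before.

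Each step that builds $W$ is a step $s<t$ of the schedule of the right copy. The clusters present at that step are $Y$ and members of $\mathcal C_s$. Pairs involving $Y$ have value at most $p_s$ by the minimality of $t$. The other requirements follow from the legality of $Y$ and from (1). The last step has value greater than $p_t$, so it is legal by (1). This gives outcome 3.

Case 2: there are no such $t,W,Q$. Take any sequence of copies of $Y$ joined by patterns of $\mathcal Q$. Any two of their units are joined by a pattern of $\mathcal P$, so some run reaches the clustering into units. Execute the schedules of the copies from left to right. At step $t$ of the current copy, the competing pairs are bounded as follows.

- Two finished copies have value at most $p_K=\pi$, by the case assumption.
- A finished copy and a member of $\mathcal C_t$ have value at most $p_t$, for the same reason.
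- Two members of $\mathcal C_t$ have value at most $p_t$, by legality.
- A pair involving a unit of a later copy has value at most $\pi$, $\varphi(Y)$ or $\varphi(V)$ for some $V\in\mathcal C_t$.

By (1), the scheduled merge always has maximum value. This gives outcome 1. ■

A *round* starts from $Y=Z$ with $F(Z)=\mathcal P$ and applies Lemma 10 repeatedly. It replaces $Y$ by $Y+W$ until outcome 1 occurs, and we may choose a new proposal at every step.

The following facts are immediate by induction. Each assembly of a round is an initial part of all later ones, and every proper part is a copy of an earlier assembly of the round. Also, $|W|\le|Y|$ at every merge. Hence one step at most doubles the size, and in an assembly with at most $n$ points, each unit lies in at most $\log n$ absorbed parts.

### 5.2 Two Facts About Layouts

The first fact is standard.

**Lemma 11** *Let a rooted tree have $m$ vertices and at most $\mu$ children per vertex. A preorder that always visits a largest child subtree last has width at most $\mu(1+\log m)$.*

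**Proof** An edge leaving the prefix that ends at $v$ starts at $v$, or at a proper ancestor $u$ of $v$ that has an unvisited child. The child subtree of $u$ containing $v$ is not the last, so it has at most half the size of the subtree of $u$. There are at most $\log m$ such ancestors. ■

We call this a *heavy-last* preorder.

For the second fact, take disjoint graphs $G_1,\dots,G_m$, each with a layout of width at most $p$ that is cut into intervals. Empty intervals are allowed. Form $G$ by adding links between intervals, and individual *loose edges*, always between different $G_i$.

Assume that the links form disjoint stars on the set of intervals, each with a designated *centre*. An interval with no link counts as the centre of a trivial star. The *skeleton* of $G$ is the multigraph on the intervals that has one edge for each pair of consecutive intervals, one for each link, and one for each loose edge.

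**Lemma 12** *Let $p,b\ge1$. Given a layout of the skeleton of width at most $b$, there is a layout of $G$ of width $O(pb^2)$ that preserves the order within each interval. In it, the centres are pairwise separated and appear in the given order.*

**Proof** First lay out each star. Start with its centre. For each other interval of the star, scan its link from left to right. Immediately before each matched vertex of the centre, insert the interval's not yet placed vertices up to and including the partner of that vertex. Put any remaining vertices at the end. Every prefix is then left by at most one edge of each link. Concatenate the stars in the order of their centres.

Let $A$ be a prefix ending in the star with centre $I$, and consider the gap just before $I$ in the skeleton layout. Call an interval *special* if it belongs to this star, or if it is not a centre and its link crosses the gap. There are at most $3b+1$ special intervals. Any other interval is contained in $A$ if it precedes the gap, and is disjoint from $A$ otherwise.

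Call a skeleton edge *bad* if it crosses the gap or touches a special interval. There are $O(b^2)$ bad edges. Every loose edge leaving $A$ is bad, and at most $2b$ link edges leave $A$.

An edge of $G_i$ that leaves $A$ passes over two consecutive vertices of $G_i$ of which exactly one is in $A$. Such a pair may lie within an interval of the star of $I$, which happens at most once per interval. Otherwise, the path of consecutive intervals between its two vertices contains a bad edge, and these paths are edge-disjoint. So there are $O(b^2)$ such pairs, and at most $p$ edges pass over each. ■

### 5.3 Gadgets

Put
$$L=\lceil\log n\rceil+1,\qquad D_0=\lceil2^y\rceil,\qquad z=(\log n)^{1/3}(\log\log n)^{2/3},\qquad\lambda=2^z.$$
Both $L$ and $\lambda$ are $o(\sqrt{D_0})$.

For bookkeeping, we draw each point as a path of $D_0+1$ *nodes*, and attach each edge to a specified node of each of its endpoints. The result is the *node graph*. The linkage function sees only the graph on points.

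**Definition 13 (Gadget)** *A $(D,p,\omega)$-gadget is a type $U$ with the following structure.*

1. *Its node graph has a layout of width at most $p$, cut into $D+1$ intervals. One is called the* socket *and the others are called* plugs.
2. *Each plug comes with a link of at least $\omega$ edges, from that plug in a left copy of $U$ to the socket of a right copy.*
3. *$U$ is stable for the family generated by these $D$ links.*

*Its* density *is $\rho(U)=\omega/|U|$.*

A single point is a $(D_0,1,1)$-gadget of density 1. All later patterns come from Lemma 10, so by induction they put at most one edge between any two points.

**Lemma 14** *Let $U$ be a $(D,p,\omega)$-gadget with $|U|<n/4$ and $\sqrt{D_0}\le D\le D_0$. Put $\Delta=\lfloor D/11\rfloor$. There are an integer $e\ge0$, a number $p'\le pL^{O(e+1)}$, and a type $Y$ with $\lambda^e|U|\le|Y|<n/2$, such that one of the following holds.*

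(a) *We have $\Delta|U|\le|Y|<n/4$, and $Y$ is a $(D',p',\omega')$-gadget with $D/120\le D'\le D$ and $\rho(Y)\ge\rho(U)/(8\lambda)$.*

(b) *We have $|Y|\ge n/4$. There is a graph on $2|Y|$ points, whose node graph has cutwidth at most $p'$, on which some run forms $Y$ with at least $\rho(U)|Y|/2$ edges leaving it.*

We first derive the first part of the theorem from this lemma.

**Proof of Theorem 8, part 1** Start from a single point and apply Lemma 14 until (b) occurs. While $D\ge\sqrt{D_0}$, each occurrence of (a) multiplies the size by at least $\sqrt{D_0}/12$. So there are at most $J=O(\log n/y)$ such occurrences. Since $120^J\le\sqrt{D_0}$, the hypothesis on $D$ never fails.

The integers $e$ sum to at most $\log n/z$. The final node graph therefore has a layout of width
$$q\le L^{O(\log n/z+J+1)}=2^{O(y)}.$$
The last gadget has density at least $(8\lambda)^{-J}=2^{-O(y)}$, so at least $n2^{-O(y)}$ edges leave $Y$. In a dendrogram containing $Y$, each of them costs at least $n/4$. The total cost is at least $n^22^{-O(y)}$.

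Order the points by their first nodes. A prefix of this order consists of the points that meet some prefix $A$ of the node layout. At most $q$ of these points also have a node outside $A$, and each has degree at most $2q(D_0+1)$. Every other edge leaving the prefix of points also leaves $A$. So the order of points has width
$$q'\le q+2q^2(D_0+1)=2^{O(y)}.$$
Bisect this order recursively. Splitting an interval of $k$ points costs at most $q'k$, so $\mathrm{opt}\le q'nL=n2^{O(y)}$. ■

We prove Lemma 14 in two stages. In the first, all edges from one cluster to another start in a single copy of $U$, from which they can be detached cheaply. This works until a cluster contains more than $\Delta$ copies. The algorithm may keep growing that cluster far beyond this size, and the second stage deals with such growth.

In both stages, Lemma 10 may join $W$ by only a subset of a generating pattern. We then fix such a generator and record in the skeleton all of its links that end in $W$. Upper bounds on width remain valid when edges are absent.

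### 5.4 The First Stage

Our types now consist of copies of $U$ joined by the gadget's links, with each plug used at most once. In the corresponding skeleton, which we call the *$U$-skeleton*, each copy of $U$ is a path on $D+1$ vertices and each link is one edge.

In the path of $U$, choose nine disjoint, pairwise non-adjacent subpaths of $\Delta$ plugs each, and call them *tracks*. This is possible because the path contains ten such subpaths of $\Delta$ vertices, and at most one of them contains the socket.

The stage consists of rounds. Each begins with a stable pair $(Z,\mathcal P)$ of the following form.

- $Z$ consists of $g\le\Delta$ copies of $U$, and $|Z|<n/4$.
- Some tracks of $Z$ are *open*, and no plug of an open track has been used.
- The $U$-skeleton of $Z$ has a layout of width $b(Z)$ in which every open track is an interval, in path order. The sockets are numbered $1,\dots,g$ along this layout.
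- $\mathcal P$ is generated by the patterns $(R,a)$, where $R$ is an open track and $0\le a\le\Delta-g$. This pattern links plug $a+i$ of $R$ to socket $i$ of the right copy, for all $i\le g$.

Initially $Z=U$, all nine tracks are open, and $b(Z)=1$.

Every assembly $Y$ in the round has a set of open tracks and a rooted tree $\tau(Y)$ on its units. Its offers are generated by the patterns $(R,a)$ with $R$ open in $Y$.

Let $Y$ have $K$ units. If $Kg>\Delta$ or $|Y|\ge n/4$, the first stage ends. Otherwise, list the units in a heavy-last preorder of $\tau(Y)$. This numbers the $Kg$ sockets of $Y$. Propose the patterns that link $Kg$ consecutive plugs of one open track to these sockets, in order. Their restrictions to units are offers, so Lemma 10 applies.

If the proposal is stable, then $Y$ becomes the $Z$ of the next round. Otherwise, some $W$ is absorbed through one open track $R$. Make the root of $\tau(W)$ a child of the unit containing $R$. The open tracks of $Y+W$ are those of $Y$ and $W$, with two exceptions. We close $R$, and if its unit now has $\mu=9L$ children, we close all tracks of that unit.

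**Lemma 15** *Every assembly of the first stage has at least six times as many open tracks as copies of $U$.*

**Proof** In an assembly with $K$ units, fewer than $K$ tracks have been used during the round, and at most $K/\mu$ units have $\mu$ children. So the average number of open tracks per copy of $U$ falls by at most $1/g+9/\mu=1/g+1/L$ in a round. Since $g$ at least doubles between rounds, there are at most $L$ rounds. The average starts at 9 and falls by at most $2+1$ in total. ■

We next partition the $U$-skeleton of an assembly into ordered *blocks*, one for each unit. Initially, a block is the unit with its given layout.

When $W$ is absorbed through $R$, remove $R$ from its block. Insert each linked plug of $R$ immediately before its socket, preceded by the unlinked plugs between it and the previous linked plug. Unlinked plugs at either end of $R$ go with the nearest linked plug, in path order.

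Edges between different blocks are called loose. They are edges of used tracks, and edges joining the ends of a used track to its neighbours in the path of $U$. These neighbours belong to no track and never move. Hence a loose edge, once created, keeps its ends in the same places for the rest of the round.

**Lemma 16** *Each block has width at most $b(Z)+2L$. If the blocks are concatenated in a heavy-last preorder of $\tau(Y)$, then $O(L^3)$ loose edges leave any prefix.*

**Proof** A block receives plugs from at most $L$ tracks, one for each absorbed part that contains its unit. Each such track contributes at most one path edge and one link to any cut inside the block. This proves the first claim.

Route each loose edge along the path in $\tau(Y)$ between its blocks. Suppose that $W$ was absorbed through a track of the unit $u$. The loose edges of this track visit the blocks $u,u_1,\dots,u_k,u$ in turn. Here $u_1,\dots,u_k$ is a preorder of $\tau(W)$, because a preorder restricts to a preorder of any connected subtree. Together, these routes use the edge $uu_1$ twice and each edge of $\tau(W)$ twice. So every tree edge carries at most $2L$ routes.

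A loose edge leaving a prefix has a route that crosses the gap just before, or just after, the block in which the prefix ends. By Lemma 11, at most $\mu L$ tree edges cross each gap. Thus at most $4\mu L^2=O(L^3)$ loose edges leave the prefix. ■

In the concatenated layout, the open tracks are still intervals, and the sockets appear in the order used by the proposal. So each new round starts in the required form. The width grows by $O(L^3)$ per round, and therefore
$$b(Z)=O(L^4)\quad\text{in every round.}\tag{2}$$

### 5.5 The Second Stage

The first stage ends in the middle of a round, at a legal assembly with at least two units. We continue this same round, with smaller families of offers and different proposals.

Consider a median socket in the layout of $Z$. By Lemma 15, one side of it contains at least $3g$ open tracks, which we call *reserved*. The rest of the layout, including the median, contains at least $g/2$ sockets. Call this interval the *$Z$-socket*.

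In each reserved track, choose $\lfloor\Delta/g\rfloor\ge\Delta/(2g)$ disjoint groups of $g$ consecutive plugs. Cut the reserved side into intervals containing one group each, and call these *$Z$-plugs*. The *$Z$-link* of a $Z$-plug is the pattern $(R,a)$ of its group, restricted to the sockets in the $Z$-socket. It is an order-preserving matching in the $U$-skeleton, and it represents at least $g\omega/2$ edges between points.

In each part $V$ of the current assembly, call a $Z$-plug *free* if the track of its group is open in $V$. From now on, $F(V)$ is generated by the $Z$-links of the free $Z$-plugs of $V$. This only shrinks the offers, and it respects Definition 6. A part with $k$ units has at least $3gk(1-1/\mu)-k\ge gk$ open reserved tracks, and so it has
$$\text{at least }k\Delta/2\text{ free }Z\text{-plugs}.\tag{3}$$
Later merges will only add $Z$-links, using each $Z$-plug at most once. They do not change the blocks.

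Each block is divided into a $Z$-socket and $Z$-plugs, where an inserted vertex joins the interval of the socket that it precedes. We can therefore regard the $U$-skeleton of an assembly $Y$ as the graph $G$ of Lemma 12, with the blocks as the graphs $G_i$. Let $H(Y)$ be its skeleton. It has a path for each unit, the loose edges from the first stage, and an edge for each $Z$-link.

If $V$ is a part of $Y$, then $H(V)$ is a subgraph of $H(Y)$. By Lemma 16, $H(Y)$ has cutwidth $O(L^3)$ at the start of the second stage.

We can now apply Lemma 12 twice, first with stars centred at $Z$-sockets and then with stars centred at sockets. By (2) and Lemma 16,
$$\text{a layout of }H(Y)\text{ of width }h\text{ gives a node layout of width }O(pL^8h^4).\tag{4}$$

**Epochs.** We divide the second stage into *epochs*. An epoch starts from the current assembly $B$, with $K\ge2$ units and a layout of $H(B)$ of width $h$. Lemma 17 below shows that $B$ has at least $K\Delta/4$ free $Z$-plugs.

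Split the layout of $H(B)$ at a median $Z$-socket, as above. One side contains a set $S$ of $s=\lceil K/2\rceil$ $Z$-sockets, and the other contains at least $K\Delta/8$ free $Z$-plugs. Cut the latter side into $r=\lfloor\Delta/8\rfloor$ intervals, called *bands*, so that $s$ free $Z$-plugs can be chosen in each. The *partner* of the $j$-th chosen $Z$-plug of a band is the $j$-th member of $S$. The *ladder* of the band consists of the $Z$-links from its chosen $Z$-plugs to their partners in a right copy of $B$.

Every assembly $Y$ of the epoch begins with a copy of $B$, its *head*. For each band, propose the ladder from the head of the left copy of $Y$ to the head of the right copy, restricted to the $Z$-plugs still free in $Y$. When Lemma 10 produces $Y+W$, its free $Z$-plugs are those of $Y$ and $W$, with the following exceptions.

- In outcome 2, the $Z$-plug that was used ceases to be free.
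- In outcome 3, there is no exception if no $Z$-link is recorded. Otherwise, $W$ meets the head of the right copy in a part $V$ of $B$. Let $V^*$ be the largest part of $B$ that contains $V$ and satisfies $|V^*|\le2|V|$. In the band that was used, all chosen $Z$-plugs with partners in $V^*$ cease to be free.

The stage ends as soon as $|Y|\ge n/4$ or a proposal is stable. Otherwise, once $Y$ has at least $\lambda K$ units, the epoch is *complete* and a new one starts from $Y$.

**Lemma 17** *Every assembly of the second stage with $k$ units has at least $k\Delta/4$ free $Z$-plugs.*

**Proof** Absorbing $k_2$ units into $k_1\ge k_2$ units removes at most $2k_2$ free $Z$-plugs. Moreover,
$$k_1\log k_1+k_2\log k_2+k_2\le(k_1+k_2)\log(k_1+k_2).$$
By induction from (3), at least $k(\Delta/2-2\log k)$ remain. This is at least $k\Delta/4$, since $\Delta\ge8L$. ■

**Lemma 18** *For every assembly $Y$ of the epoch, including the last, $H(Y)$ has a layout of width $O(L^4h)$. In this layout, the set $S$ and the $r$ bands of the head keep their internal orders and are pairwise separated.*

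**Proof** We divide each assembly of the epoch into *pieces*, each identified with a part of $B$. The head is one piece. A unit absorbed in outcome 2 is a piece, which we call *pendant*. In outcome 3, if $W$ is a copy of an assembly of this epoch, it keeps its division into pieces. Otherwise, $W$ is a copy of a proper part of $B$ and forms one piece. If it receives any $Z$-link, we identify it with the part $V$ above.

The graph $H(Y)$ consists of the graphs $H(\cdot)$ of the pieces and the $Z$-links between them. All $Z$-links entering a piece come from one other piece, its *parent*, and the parent relation is a forest. If a non-pendant piece has a parent, then that parent is a full copy of $B$, and the links belong to the ladder of one of its bands. Set the pendant pieces aside for now.

Consider the children attached to one band whose numbers of units lie in the same range $[2^j,2^{j+1})$. We claim that they are disjoint as parts of $B$. Suppose that $V_1$ was attached before $V_2$ and that they intersect. Then they are nested and $|V_2|\le2|V_1|$, so $V_2\subseteq V_1^*$. Hence no chosen $Z$-plug of this band with a partner in $V_2$ was still free when $V_2$ was attached. This is a contradiction.

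These children, with their links, therefore form a subgraph of a single copy of $H(B)$ attached by the full ladder. A piece that is a proper part of $B$ has only pendant children. So the non-pendant pieces form a subgraph of a forest of full copies of $H(B)$, in which each band carries at most $L$ ladders.

Apply Lemma 12 to this forest of copies. The intervals of each copy are its bands and the side containing $S$, and the stars are centred at bands. The skeleton is a forest with maximum degree at most $L+2$ and at most $n^2$ vertices. By Lemma 11, it has cutwidth $O(L^2)$. We obtain a layout of width $O(L^4h)$. The head has no parent, so all of its intervals are centres, which gives the claims about order and separation.

Finally, the pendant pieces form trees in $H(Y)$ of maximum degree 3, each with at most $n^2$ vertices. They hang by single edges from distinct $Z$-plugs. Insert each tree, in heavy-last preorder, immediately after its $Z$-plug. This adds $O(L)$ to the width. ■

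**Proof of Lemma 14** Carry out both stages. They terminate, because every absorption increases the size and every round contains an absorption. Let $Y$ be the final assembly and $e$ the number of complete epochs. Then $\lambda^e|U|\le|Y|<n/2$. By Lemma 18, $H(Y)$ has a layout of width $L^{O(e+1)}$. By (4), the node graph has a layout of width $pL^{O(e+1)}$.

Case 1: $|Y|\ge n/4$. Let $Y$ have $k$ units. By Lemma 17, we can attach $k$ new units by full $Z$-links at distinct free $Z$-plugs. Inserting the path of each new unit after its $Z$-plug adds at most 2 to the width of $H(Y)$, so (4) still gives the required bound. By Lemma 9, some run forms $Y$. At least $kg\omega/2=\rho(U)|Y|/2$ edges leave it. This is (b).

Case 2: $|Y|<n/4$, and the last proposal is stable. The first stage then ended with more than $\Delta$ copies of $U$, so $|Y|>\Delta|U|$.

Use the notation of the last epoch. Since $Y$ has fewer than $\lambda K$ units, its head has lost at most $2\lambda K$ free $Z$-plugs during the epoch. Call a band *good* if at least $s/2$ of its chosen $Z$-plugs are still free. At most $2\lambda K/(s/2)\le8\lambda$ bands are not good. So the number $D'$ of good bands satisfies
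$$D\ge D'\ge\lfloor\Delta/8\rfloor-8\lambda\ge\Delta/10\ge D/120.$$

The proposed pattern of a good band has at least $\omega'=(K/4)(g\omega/2)$ edges. As $|Y|<\lambda Kg|U|$, we have $\omega'/|Y|\ge\rho(U)/(8\lambda)$.

It remains to identify the plugs and socket of $Y$. Lift the layout of Lemma 18 as in (4). In the first application of Lemma 12, all $Z$-sockets and all free $Z$-plugs are centres. In the second, all sockets and all unused plugs are centres. Hence the pattern of each good band is an order-preserving matching of nodes. Moreover, the $D'$ sets of left endpoints, and the set of all right endpoints, are pairwise separated in the node layout of $Y$. Cut this layout into $D'+1$ intervals containing one of these sets each. This is (a). ■

### 5.6 Ties Are Not the Cause

Some condition on $\ell$ is needed to make every run bad, since a constant linkage function admits every dendrogram as an output. We show that regularity is enough.

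**Lemma 19** *Let $\ell$ be regular and let $\eta>0$. There is a linkage function $\ell'$ such that every run of $\ell'$ on a data set $(X,w)$ is the only run of $\ell$ on some data set $(X,w')$ with $w\le w'\le w+\eta$.*

**Proof** For a dendrogram $T$, put $w_T(x,x')=w(x,x')+\eta/|T(x,x')|$. Define $\ell'(A,B)$ to be the value of $\ell(A,B)$ under $w_{T_{AB}}$, where $T_{AB}$ joins the dendrograms of $A$ and $B$ at a new root. This is a linkage function.

Take a run of $\ell'$ with output $T$ and merge values $p_1,p_2,\dots$. Let $A$ and $B$ be present at the same step, and evaluate $\ell(A,B)$ under $w_T$. If they are siblings in $T$, the value equals $\ell'(A,B)$. Otherwise, their smallest common cluster is larger than $A\cup B$, so by regularity the value is strictly less than $\ell'(A,B)$.

Now modify $w_T$. For $t=1,2,\dots$, add a constant $\delta_t$ to all similarities between the two clusters of the $t$-th merge, so that their value under $\ell$ becomes $p_t+(|X|-t)\varepsilon$. This value depends continuously on $\delta_1,\dots,\delta_t$, is strictly increasing in $\delta_t$, and does not depend on later constants. So, by induction and the intermediate value theorem, the constants exist for small $\varepsilon>0$ and tend to zero with $\varepsilon$. For small $\varepsilon$, the resulting similarities $w'$ lie between $w$ and $w+\eta$.

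Consider a pair competing with the $t$-th merge. If it is a sibling pair, it is merged at a step $s>t$, and $p_s\le p_t$ because it was available at step $t$. Its new value is therefore strictly smaller than that of the $t$-th merge. Any other pair had value less than $p_t$ under $w_T$, and still does for small $\varepsilon$. So every step is forced. ■

**Proof of Theorem 8, part 2** Take $\eta=n^{-3}$, apply part 1 to $\ell'$, and then apply Lemma 19. The cost of each dendrogram increases by at most 1, and the optimal cost of the graph is at least 2. So the ratio falls by at most a factor of 2. ■

## 6. Average-Linkage Is Optimal for Revenue

Moseley and Wang (2017) proved that average-linkage always obtains at least one third of the maximum revenue. Lemma 10 also shows that no linkage function improves on this.

**Theorem 20** *For every $\varepsilon>0$ and every linkage function, there is a graph, of size bounded in terms of $\varepsilon$, on which some run obtains at most $1/3+\varepsilon$ of the maximum revenue. If the function is regular, the same bound holds on a data set with only one run.*

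**Proof** Let $m$ be a large integer. Asymptotic notation in this proof refers to $m\to\infty$. The *anchor* of an assembly is its leftmost point. We start from a single point and always propose the single edge between the two anchors. When a proposal is stable, we start a new round if the type has fewer than $m$ points, and stop otherwise. Units therefore have fewer than $m$ points.

Each part $V$ has a set $M(V)$ of marked points. Its offers are generated by the pattern joining all of $M(V)$ to the anchor of a unit. At first, $M(V)$ contains only the anchor of $V$. Each merge then adds at most one edge, so the assemblies are forests.

Once the current assembly has at least $m^6$ points, we switch to the rule $M(Y+W)=M(Y)\cup M(W)$. Both rules respect Definition 6. Each further absorption increases $|M(Y)|$ and at most doubles it. We stop when $|M(Y)|\ge m^3$. Let $Y$ be the final type and put $k=|Y|$, which is bounded in terms of $m$.

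Case 1: we stopped at a stable proposal, so $k\ge m$. Take $N=k^3$ copies of $Y$ and join their anchors into a clique. The clique contains all but an $o(1)$ fraction of the edges. Some run forms the $N$ copies. Of any three copies, exactly one pair is then united before the third joins it. So the clique edges earn exactly $k\binom N3$, and the total revenue is $(1/3+o(1))|X|w(X)$. A dendrogram in which the anchors form a cluster earns at least $\binom N2(kN-N)=(1-o(1))|X|w(X)$.

Case 2: we stopped with $m^3\le|M(Y)|<2m^3$ and $k\ge m^6$. All edges added after the switch join marked points, so $Y$ has at most $k+2m^6\le3k$ edges. Add $\lceil k/m^2\rceil$ units, and join the anchor of each to all of $M(Y)$. This adds $o(k)$ points and at least $km$ edges leaving $Y$, which are all but an $o(1)$ fraction of the edges.

By Lemma 9, some run forms $Y$. Each edge leaving $Y$ then earns $o(k)$, so the revenue is $o(|X|w(X))$. On the other hand, $M(Y)$ and the new anchors together contain $o(k)$ points. A dendrogram in which they form a cluster earns $(1-o(1))|X|w(X)$.

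The claim for regular functions follows from Lemma 19, with $\eta$ sufficiently small in terms of $m$. ■

## 7. Divisive Algorithms

A *sparsest cut* of a data set is a partition $\{A,B\}$ that minimizes the average similarity between $A$ and $B$. Splitting recursively by cuts within a factor $\alpha$ of the sparsest gives a dendrogram of cost $O(\alpha)\cdot\mathrm{opt}$ (Charikar and Chatziafratis, 2017; Cohen-Addad et al., 2019). Exact cuts have $\alpha=1$, and $\alpha=O(\sqrt{\log n})$ is achievable in polynomial time (Arora et al., 2009). Together with Theorem 8, this gives a quantitative separation of the two paradigms.

**Corollary 21** *There is a polynomial-time divisive algorithm with the following property. For every linkage function and all large $n$, there is a graph with at most $n$ points on which some run of the linkage function costs $n^{1-o(1)}$ times as much as the divisive dendrogram. Conversely, on every data set with at most $n$ points, the divisive dendrogram costs at most $O(\sqrt{\log n})$ times as much as any run of any linkage function.*

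The damage in Theorem 8 is done by a single cluster. Once that cluster has been formed, no way of completing the dendrogram, and no rearrangement inside the cluster, can repair it.

## 8. Conclusions

We have determined the worst-case power of linkage-based clustering for the two standard similarity objectives. The best ratio for Dasgupta's cost lies between $n^{1-o(1)}$ and $n/2$, and the best guarantee for revenue is exactly $1/3$. Neither limit is computational. Both come from committing to merges on the basis of the two clusters alone.

These are worst-case statements, and they are compatible with good performance on structured data. They also leave room for merge rules that use random choices, or information from outside the pair, such as the degrees of its points. It remains open how much of either is needed for a bottom-up algorithm to compete with divisive ones.
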